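\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmicx}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\Lc}{\Lambda_{\rm c}}
\newcommand{\Lf}{\Lambda_{\rm f}}
\newcommand{\hQ}{\widehat{Q}}

\numberwithin{equation}{section}

\begin{document}

\title[Convergence limits of local multigrid cycles]{Convergence limits of local multigrid cycles for nonsymmetric systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

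\begin{abstract}
We call a multigrid cycle local if it uses full coarsening and applies, on each level, a bounded number of matrices with bounded stencils. The entries of these matrices are arbitrary. This covers V-cycles with Jacobi, polynomial, or multicolor smoothers, but not W-cycles, semicoarsening, or sequential sweeps. For monotone nearest-neighbor discretizations of convection-diffusion equations with a nonzero Lipschitz flow in dimension $d\geq2$, we prove that the iteration matrix $E$ of every local cycle satisfies $\|E\|_{X}\geq1-C\,\Pe^{-1/2}\log(2\kappa(X))$ for every symmetric positive definite $X$. Here, $\Pe$ is the P\'eclet number with numerical diffusion included. For nonrecirculating flows, nondegenerate diffusion, and large $\Pe$, an explicit V-cycle attains $1-c\,\Pe^{-1/2}$ in a polynomially conditioned norm, so the exponent is sharp. More generally, up to polylogarithmic factors, a polynomially conditioned matrix with bounded stencils admits a uniformly convergent local cycle if and only if its inverse has low far-field rank. The cycle can then be chosen to be a V-cycle with compatible transfer operators.
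\end{abstract}

\maketitle

\section{Introduction}

For elliptic problems, a V-cycle with full coarsening and a few steps of point relaxation converges at a rate independent of the mesh size; see, e.g.,~\cite{Xu1992}. Much of the research on multigrid for a nonsymmetric matrix $A$ tries to recover this behavior through a better choice of the restriction $R$, the prolongation $P$, and the norm in which the error is measured.

The two-grid side of this program is well developed. The coarse-grid correction is orthogonal in the inner product of a symmetric positive definite (SPD) matrix $X$ when $P=X^{-1}A^{T}R^{T}$, and such pairs are called \textit{compatible}~\cite{SM2024,XXF}. For positive definite $A$ and a smoother-induced norm, Xu~\cite{XXF} found the exact two-grid convergence factor and the optimal restrictions. He also showed that a coarse solver of fixed relative accuracy preserves uniform convergence. In his experiments with the upwind convection-diffusion equation and Jacobi smoothing, a sparse approximation of a compatible prolongation gives asymptotic two-grid factors of at most $0.20$ for all tested parameters. Nabben and Rooch treated optimal transfer operators in general inner products~\cite{NR1} and extended McCormick's V-cycle bound to nonsymmetric matrices~\cite{NR2}. Sufficient conditions for the W-cycle were given in~\cite{MS2019}.

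These multilevel results are conditional: they do not decide whether sparse operators satisfying their hypotheses exist. For convection-diffusion model problems with constant flow, robust bounds were proved in~\cite{Reusken2002,OR2004} using line smoothers. On the negative side, Fourier analysis shows that particular coarse-grid operators fail on errors that are smooth along streamlines~\cite{ZA1985,BY1993,Yavneh1998,DFKM}. This leaves open whether other operators could succeed. We therefore consider the following questions.

\begin{itemize}[leftmargin=0.8cm]

\item Can any choice of local transfer operators, coarse-grid matrices, and smoothers make the fully coarsened V-cycle robust for convection-diffusion? If not, what is the best possible convergence factor?

\smallskip

\item Which nonsymmetric matrices admit a fast local V-cycle, and is anything lost by insisting on compatible transfer operators?

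\end{itemize}

We answer both up to logarithmic factors. Our setting is the class of \textit{$(q,\nu)$-local cycles} on a grid of mesh size $h$ in dimension $d\geq2$ (Definition~\ref{def:local}). The parameter $q$ bounds the number of unknowns per cell on each level, and $\nu$ bounds the sum of the stencil radii of all matrices applied on a level. No Galerkin relation, translation invariance, or bound on the entries is required. The results are as follows.

\begin{itemize}[leftmargin=0.8cm]

\item Consider a monotone nearest-neighbor scheme for convection-diffusion with a Lipschitz flow that is not identically zero. Let $\varepsilon=\Pe^{-1}\geq h$ bound the physical and numerical diffusion. The iteration matrix of every $(q,\nu)$-local cycle satisfies
\begin{displaymath}
\|E\|_{X}\geq1-C(q\nu^{d})^{\frac{1}{d-1}}\log\big(2\kappa(X)\big)\sqrt{\varepsilon}
\end{displaymath}
for every SPD matrix $X$ (Theorem~\ref{thm:lower}). For fixed $q$ and $\nu$, Krylov acceleration of the cycle still needs at least $c\,\varepsilon^{-(d-1)/(2d)}$ iterations in the worst case to reduce the error by a certain constant factor.

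\smallskip

\item If, in addition, the flow is nonrecirculating, the diffusion is of order $\varepsilon$ in every direction, and $\varepsilon$ is small, then an explicit local V-cycle with multilinear interpolation satisfies $\|E\|_{X}\leq1-c\sqrt{\varepsilon}$ with $\kappa(X)\leq h^{-2}$ (Theorem~\ref{thm:upper}). Both bounds apply to the problem tested in~\cite{XXF}.

\smallskip

\item Let $A$ be any nonsingular matrix with bounded stencils and polynomially bounded condition number. Up to polylogarithmic factors, a local cycle that converges uniformly in a polynomially conditioned norm exists if and only if the far-field blocks of $A^{-1}$ have low numerical rank. If such a cycle exists, then so does a Petrov--Galerkin V-cycle built on the compatible prolongation of~\cite{XXF} (Corollary~\ref{cor:equiv}).

\end{itemize}

To our knowledge, these are the first lower bounds for convection-diffusion that hold for all local transfer operators. The finite speed at which sparse iterations move information is a familiar obstruction~\cite{Ruede2026}, but a V-cycle crosses the whole domain in one iteration. What limits it is the number of independent quantities that the coarse grids can carry. Counting these, as Miller and Stout~\cite{MS1987} did for data movement on pyramid computers, gives the Krylov bound. The sharp exponent $1/2$ uses the fact that the same cycle is repeated. We show that a minor formed from the resolvent of $E$ has a zero of high order and then apply the Schwarz lemma. The relation between such zeros and disjoint paths in a graph is known in the theory of structured control systems~\cite{Woude1991}.

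Section~\ref{sec:pre} defines local cycles. Section~\ref{sec:lower} proves the general lower bound, and Section~\ref{sec:exist} proves its converse. Sections~\ref{sec:cd} and~\ref{sec:opt} contain the lower and upper bounds for convection-diffusion. Section~\ref{sec:con} summarizes the results and lists what remains open.

\section{Preliminaries}\label{sec:pre}

We use the following notation.

\begin{itemize}[leftmargin=1.85cm]

\item[$|x|$:] the maximum norm of a point; distances between points refer to this norm.

\item[$Q$, $\hQ$:] a half-open axis-parallel cube, and the concentric cube with three times its side length.

\item[$\chi_{Q}$:] the diagonal projector onto the components located in $Q$.

\item[$\|\cdot\|_{2}$:] the Euclidean vector norm or the spectral matrix norm.

\item[$\|\cdot\|_{X}$:] the vector norm $(\mathbf{v}^{T}X\mathbf{v})^{1/2}$ for SPD $X$, or its operator norm.

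\item[$\kappa(\cdot)$:] the spectral condition number.

\item[$\preceq$:] the Loewner order of symmetric matrices.

\end{itemize}

Let $d\geq2$, $h=2^{-J}$ with $J\geq1$, and $h_{k}=2^{k}h$. Every component of every vector below has a position in $[0,1)^{d}$, and several components may share a position. The rows and columns of matrices inherit these positions. The \textit{reach} $\ell_{L}$ of a matrix $L$ is the largest distance between the row and the column of a nonzero entry.

Let $A\in\mathbb{R}^{n\times n}$ be nonsingular. A \textit{cycle} for $A\mathbf{u}=\mathbf{f}$ is an iteration
\begin{displaymath}
\mathbf{u}^{(j+1)}=\mathbf{u}^{(j)}+B\big(\mathbf{f}-A\mathbf{u}^{(j)}\big)
\end{displaymath}
in which $B\mathbf{r}$ is evaluated by a fixed recursion
\begin{equation}\label{recursion}
\mathbf{z}_{0}=\mathbf{r},\qquad\mathbf{z}_{t}=\sum_{s<t}L_{ts}\mathbf{z}_{s}\quad(1\leq t\leq T),\qquad B\mathbf{r}=\mathbf{z}_{T}.
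\end{equation}
Here, $T\geq1$, and the vectors $\mathbf{z}_{t}$ may have different lengths. The components of $\mathbf{f}$, $\mathbf{z}_{0}$, and $\mathbf{z}_{T}$ have the same positions as those of $\mathbf{u}$. The iteration matrix is $E:=I-BA$. The \textit{operations} of the cycle are the nonzero matrices $L_{ts}$, counted once for each pair $(t,s)$, and one copy of $A$.

\begin{definition}\label{def:local}
Let $q,\nu\geq1$. A cycle is \textit{$(q,\nu)$-local} if each operation $L$ can be assigned a level $k\in\{0,\ldots,J\}$ and an integer radius $r_{L}\geq0$ such that:
\begin{itemize}[leftmargin=0.8cm]
\item $\ell_{L}\leq r_{L}h_{k}$;
\item each cube of side $h_{k}$ contains at most $q$ rows and at most $q$ columns of $L$;
\item the radii of the operations on any one level add up to at most $\nu$.
\end{itemize}
\end{definition}

The main example is $B=B_{0}$ in Algorithm~\ref{alg:V}, where $N_{k}$ and $N_{k}'$ play the role of the inverses of the smoothers.

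\begin{algorithm}[!htbp]
\caption{\ V-cycle $\mathbf{v}=B_{k}\mathbf{r}$; steps 2 and 3 are omitted on the coarsest level.}\label{alg:V}
\begin{algorithmic}[1]
\State Presmoothing: $\mathbf{v}\gets N_{k}\mathbf{r}$
\State Restriction: $\mathbf{r}_{\rm c}\gets R_{k}(\mathbf{r}-A_{k}\mathbf{v})$
\State Correction: $\mathbf{v}\gets\mathbf{v}+P_{k}B_{k+1}\mathbf{r}_{\rm c}$
\State Postsmoothing: $\mathbf{v}\gets\mathbf{v}+N_{k}'(\mathbf{r}-A_{k}\mathbf{v})$
\end{algorithmic}
\end{algorithm}

Suppose that level $k$ has at most $q$ unknowns in each cube of side $h_{k}$, and that $A$ has reach at most $rh$ and $A_{k}$, $N_{k}$, $N_{k}'$, $R_{k}$, $P_{k}$ have reach at most $rh_{k}$ for an integer $r\geq1$. Then Algorithm~\ref{alg:V} is $(q,7r)$-local, since copies and diagonal scalings have radius zero.

\begin{remark}
With bounded $q$ and $\nu$, the definition allows any fixed number of Jacobi, polynomial, multicolor Gauss--Seidel, or small-block additive Schwarz steps. It also allows additive cycles and an exact solve on a coarsest grid of bounded size. An F-cycle has $\nu=O(J)$. W-cycles, semicoarsening, line smoothers, and downstream Gauss--Seidel sweeps in general require $q$ or $\nu$ to grow like a power of $h^{-1}$. The same is true of the exact two-grid method.
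\end{remark}

To treat all norms at once, we consider convergence estimates of the form
\begin{equation}\label{power}
\|E^{j}\|_{2}\leq K\rho^{j}\quad(j=0,1,2,\ldots),\qquad0<\rho<1.
\end{equation}
If $\|E\|_{X}\leq\rho$, then~\eqref{power} holds with $K=\sqrt{\kappa(X)}$. We also consider Krylov acceleration, by which we mean any method whose errors $\mathbf{e}^{(m)}=\mathbf{u}-\mathbf{u}^{(m)}$ satisfy
\begin{equation}\label{krylov}
\mathbf{e}^{(m)}\in\mathbf{e}^{(0)}+\Span\big\{(BA)^{j}\mathbf{e}^{(0)}:1\leq j\leq m\big\}.
\end{equation}
This includes GMRES with $B$ as a left or right preconditioner.

\begin{definition}
A \textit{test pair of size $p$} for a cube $Q$ consists of $U,V\in\mathbb{R}^{n\times p}$ with $V^{T}U=I_{p}$ such that one of the matrices $AU$ and $V$ has all its nonzero rows in $Q$, and the other has all its nonzero rows outside $\hQ$. We write $\Gamma:=\|U\|_{2}\|V\|_{2}\geq1$.
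\end{definition}

\begin{definition}
For $\delta\in(0,1)$, the \textit{far-field rank} $p(\delta)$ is the largest number of singular values exceeding $\delta\|A^{-1}\|_{2}$ in any of the matrices
\begin{displaymath}
\chi_{Q}A^{-1}(I-\chi_{\hQ})\quad\text{and}\quad(I-\chi_{\hQ})A^{-1}\chi_{Q},
\end{displaymath}
where $Q$ ranges over the dyadic subcubes of $[0,1)^{d}$ of side at least $h$.
\end{definition}

If $p(\delta)\geq1$, take a block attaining it. Let $\Sigma$ hold its $p(\delta)$ leading singular values, and let $V$ and $Y$ hold the corresponding left and right singular vectors. Then $(A^{-1}Y\Sigma^{-1},V)$ is a test pair of size $p(\delta)$ with $\Gamma\leq\delta^{-1}$.

\section{Convergence analysis of local cycles}\label{sec:lower}

Fix a cycle and a test pair $(U,V)$ of size $p$ for a cube $Q$ of side $D\leq1$. For an operation $L$, let $n_{L}$ be the total number of its rows and columns located in $\hQ$. Divide the operations arbitrarily into a coarse class $\mathcal{C}$ and a fine class $\mathcal{F}$, and put
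\begin{displaymath}
\Lc:=\sum_{L\in\mathcal{C}}n_{L}\min\{\ell_{L},D\},\qquad\Lf:=\sum_{L\in\mathcal{F}}\ell_{L}.
\end{displaymath}

The following lemma is the combinatorial part of the analysis. Note that $\Lc$ is counted $m$ times in part~(b), but only once in part~(a).

\begin{lemma}\label{lem:paths}
{\rm(a)} If the rational function
\begin{displaymath}
F(w):=\det\big(V^{T}(I-wE)^{-1}(I-E)U\big)
\end{displaymath}
vanishes to finite order $\mu\geq0$ at $w=0$, then
\begin{displaymath}
pD\leq\Lc+(\mu+p)\Lf.
\end{displaymath}

{\rm(b)} If $pD>m(\Lc+p\Lf)$ for an integer $m\geq1$, then there is $\mathbf{c}\neq0$ such that $V^{T}(BA)^{j}U\mathbf{c}=0$ for $j=1,\ldots,m$.
\end{lemma}

\begin{proof}
(a) Let $\mathcal{M}(w)$ be the coefficient matrix of the system
\begin{displaymath}
(1-w)\mathbf{z}_{0}+wA\mathbf{z}_{T}=\mathbf{r},\qquad\mathbf{z}_{t}-\sum_{s<t}L_{ts}\mathbf{z}_{s}=0\quad(1\leq t\leq T).
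\end{displaymath}
Then $\det\mathcal{M}(0)=1$. For small $w$, the solution satisfies
\begin{displaymath}
\mathbf{z}_{T}=B\big(I-w(I-AB)\big)^{-1}\mathbf{r}=(I-wE)^{-1}B\mathbf{r}.
\end{displaymath}
Let $\Phi$ contain $AU$ in block row $0$, let $\Psi$ contain $V$ in block row $T$, and let their other blocks be zero. By the Schur complement formula,
\begin{equation}\label{border}
\det\begin{pmatrix}\mathcal{M}(w)&-\Phi\\ \Psi^{T}&0\end{pmatrix}=\det\mathcal{M}(w)\,\det\big(\Psi^{T}\mathcal{M}(w)^{-1}\Phi\big)=\det\mathcal{M}(w)\,F(w).
\end{equation}
This polynomial has a nonzero coefficient at $w^{\mu}$. Hence, some nonzero term of its Leibniz expansion contains at most $\mu$ entries of the block $wA$.

Regard an entry $(i,j)$ as an edge from $j$ to $i$. Take the permutation of this term, and cut its cycles at the $p$ border indices. Since the corner block is zero, we obtain $p$ nonempty, vertex-disjoint paths. Each leads from a nonzero row of $\Phi$ to a nonzero row of $\Psi$. Their edges are off-diagonal entries of $\mathcal{M}(w)$, so each edge belongs to an operation.

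Let $\varphi(x)=\min\{D,\dist(x,Q)\}$. By the definition of a test pair, the values of $\varphi$ at the two ends of each path differ by $D$. The total variation of $\varphi$ along the paths is therefore at least $pD$.

An edge of an operation $L$ changes $\varphi$ by at most $\min\{\ell_{L},D\}$, and it does not change $\varphi$ unless one of its ends lies in $\hQ$. The paths use each row and each column of $L$ at most once. Thus, the operations in $\mathcal{C}$ contribute at most $\Lc$ to the variation.

Deleting the edges of the block $wA$ leaves at most $\mu+p$ subpaths. The block index $t$ increases strictly along each of them, so each uses a given $L_{ts}$ at most once. Every operation, including $A$, is therefore used at most $\mu+p$ times. Thus, the operations in $\mathcal{F}$ contribute at most $(\mu+p)\Lf$, which proves~(a).

(b) Concatenate $m$ copies of~\eqref{recursion}, where the input of each later copy is $A$ times the output of the preceding one. The coefficient matrix $\mathcal{M}$ of this system is unit lower triangular. For the input $AU\mathbf{c}$, the output of copy $j$ is $(BA)^{j}U\mathbf{c}$.

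If no $\mathbf{c}$ as claimed exists, then the matrices $V^{T}(BA)^{j}U$, $1\leq j\leq m$, together have $p$ independent rows. These rows form a nonsingular matrix $\Psi^{T}\mathcal{M}^{-1}\Phi$, where each column of $\Psi$ is a column of $V$ placed in the output block of one copy. The expansion of~\eqref{border} again gives $p$ disjoint paths. Each operation now occurs at most $m$ times, and a path uses each occurrence at most once. The same count gives $pD\leq m\Lc+pm\Lf$, a contradiction.
\end{proof}

Combining Lemma~\ref{lem:paths}(a) with the Schwarz lemma, we obtain the basic estimate.

\begin{theorem}\label{thm:basic}
If~\eqref{power} holds and $\Lc\leq pD/2$, then
\begin{equation}\label{basic}
1-\rho\leq\frac{6\Lf}{D}\log(4K\Gamma).
\end{equation}
\end{theorem}

\begin{proof}
Put $s=\rho^{-1/2}>1$. By~\eqref{power}, $(I-wE)^{-1}$ is holomorphic for $|w|<s^{2}$. Since $F(1)=\det(V^{T}U)=1$, the order $\mu$ in Lemma~\ref{lem:paths} is finite. With $\alpha=1+\mu/p$, that lemma gives
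\begin{equation}\label{alpha}
\alpha\Lf\geq D/2.
\end{equation}
Define
\begin{align*}
G(w)&:=\frac{s^{2}-1}{s^{2}-w}\,w\,V^{T}(I-wE)^{-1}(I-E)U\\
&=\frac{s^{2}-1}{s^{2}-w}\big(I_{p}-(1-w)V^{T}(I-wE)^{-1}U\big).
\end{align*}
Then $\det G$ is holomorphic for $|w|<s^{2}$, equals $1$ at $w=1$, and vanishes to order $p\alpha$ at $w=0$. On the circle $|w|=s$, we have
\begin{displaymath}
|s^{2}-w|=s|1-w|\geq s(s-1)\quad\text{and}\quad\|(I-wE)^{-1}\|_{2}\leq\frac{Ks}{s-1}.
\end{displaymath}
Since $K,\Gamma\geq1$, it follows that, on this circle,
\begin{displaymath}
\|G(w)\|_{2}\leq\frac{s+1}{s}+(s+1)K\Gamma\leq4K\Gamma s.
\end{displaymath}
The maximum principle for $w^{-p\alpha}\det G(w)$ now gives $1\leq s^{-p\alpha}(4K\Gamma s)^{p}$, that is,
\begin{displaymath}
(\alpha-1)\log(1/\rho)\leq2\log(4K\Gamma).
\end{displaymath}
As $1-\rho\leq\min\{1,\log(1/\rho)\}$ and $\log4>1$, we get $\alpha(1-\rho)\leq3\log(4K\Gamma)$. Together with~\eqref{alpha}, this proves~\eqref{basic}.
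\end{proof}

Theorem~\ref{thm:basic} makes no assumption on the coarsening. For local cycles, it takes the following form.

\begin{corollary}\label{cor:size}
Let the cycle be $(q,\nu)$-local. The following statements hold with a constant $C$ depending only on $d$.

{\rm(a)} If~\eqref{power} holds, then
\begin{displaymath}
p\leq Cq\nu\bigg[\bigg(\frac{\nu\log(4K\Gamma)}{1-\rho}\bigg)^{d-1}+\log\frac{2}{D}\bigg].
\end{displaymath}

{\rm(b)} If $m\geq1$ and $p>Cqm\nu\big[(m\nu)^{d-1}+\log(2/D)\big]$, then there is $\mathbf{e}^{(0)}\neq0$ such that~\eqref{krylov} implies $\|\mathbf{e}^{(m)}\|_{2}\geq\Gamma^{-1}\|\mathbf{e}^{(0)}\|_{2}$.
\end{corollary}

\begin{proof}
For $\theta\in(0,1)$, let $\mathcal{C}$ consist of the operations on the levels with $h_{k}\geq\theta D$. An operation on level $k$ satisfies
\begin{displaymath}
n_{L}\leq2q\lceil3D/h_{k}\rceil^{d}\quad\text{and}\quad\min\{\ell_{L},D\}\leq r_{L}\min\{h_{k},D\}.
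\end{displaymath}
At most $\log_{2}(2/D)$ levels have $h_{k}>D$. Summing geometric series over the other levels, we find
\begin{equation}\label{LcLf}
\Lf\leq2\nu\theta D,\qquad\Lc\leq Cq\nu D\big[\theta^{1-d}+\log(2/D)\big].
\end{equation}

For~(a), take $\theta=(1-\rho)/(13\nu\log(4K\Gamma))$. Then~\eqref{basic} fails, so $\Lc>pD/2$, and~\eqref{LcLf} gives the claim.

For~(b), take $\theta=1/(4m\nu)$, so that $mp\Lf\leq pD/2$. If the constant in the hypothesis is large enough, then also $m\Lc<pD/2$. Let $\mathbf{c}$ be given by Lemma~\ref{lem:paths}(b), and set $\mathbf{e}^{(0)}=U\mathbf{c}$. By~\eqref{krylov}, $V^{T}\mathbf{e}^{(m)}=\mathbf{c}$. Hence, $\|\mathbf{e}^{(0)}\|_{2}\leq\|U\|_{2}\|\mathbf{c}\|_{2}\leq\Gamma\|\mathbf{e}^{(m)}\|_{2}$.
\end{proof}

In particular, if some $(q,\nu)$-local cycle satisfies~\eqref{power}, then
\begin{equation}\label{rank-bound}
p(\delta)\leq Cq\nu\bigg[\bigg(\frac{\nu\log(4K/\delta)}{1-\rho}\bigg)^{d-1}+\log\frac{2}{h}\bigg]\quad\forall\,\delta\in(0,1).
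\end{equation}

\begin{remark}
For the Poisson equation, the standard V-cycle and~\eqref{rank-bound} give $p(\delta)\leq C\log^{d-1}(2/(h\delta))$. The exponent $d-1$ is the one that governs the length of multipole expansions~\cite{GR1987}.
\end{remark}

\section{Existence of compatible V-cycles}\label{sec:exist}

We next prove a converse of~\eqref{rank-bound}, using transfer and coarse-grid matrices of the form
\begin{equation}\label{compatible}
A_{0}=A,\quad P_{0}=A^{T}R_{0}^{T},\quad P_{k}=R_{k}^{T}\ \ (k\geq1),\quad A_{k+1}=R_{k}A_{k}P_{k}.
\end{equation}
When the restrictions have full row rank, $A_{k}$ is SPD for $k\geq1$. Thus, $P_{k}$ is the compatible prolongation $X^{-1}A_{k}^{T}R_{k}^{T}$ of~\cite{XXF}, with $X=I$ on the finest level and $X=A_{k}$ on the others.

The construction adapts multiwavelets with vanishing moments~\cite{TW2003} and the local expansions of the fast multipole method~\cite{GR1987}. For elliptic operators with rough coefficients, low far-field ranks were established in~\cite{BH2003}, and localized multigrid hierarchies in~\cite{Owhadi2017}. Here, neither symmetry nor definiteness is needed.

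\begin{theorem}\label{thm:exist}
Let $A$ be nonsingular with reach at most $r_{0}h$, where $r_{0}$ is a positive integer, and with at most $q_{0}$ unknowns in each cube of side $h$. For $\eta\in(0,1)$, put
\begin{displaymath}
\delta=\frac{\eta h^{d}}{4J\kappa(A)},\qquad q=\max\big\{q_{0},(3^{d}+1)p(\delta)\big\},\qquad\nu=7(r_{0}+6).
\end{displaymath}
Then there is a $(q,\nu)$-local instance of Algorithm~{\rm\ref{alg:V}} that satisfies~\eqref{compatible} and $\|E\|_{2}\leq\eta$.
\end{theorem}

\begin{proof}
Write $G=A^{-T}$ and $\gamma=\delta\|A^{-1}\|_{2}$. A cube of level $k$ means a dyadic subcube of $[0,1)^{d}$ of side $h_{k}$, and $\mathbb{R}^{Q}$ denotes the range of $\chi_{Q}$. The number $\mathfrak{n}$ of cubes of levels $1,\ldots,J$ satisfies $1\leq\mathfrak{n}\leq h^{-d}/3$.

By the definition of $p(\delta)$, each $\mathbb{R}^{Q}$ has a subspace $\mathcal{K}_{Q}$ of codimension at most $p(\delta)$ and a subspace $\mathcal{G}_{Q}$ of dimension at most $p(\delta)$ such that
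\begin{align}
\|(I-\chi_{\hQ})G\mathbf{w}\|_{2}&\leq\gamma\|\mathbf{w}\|_{2}\quad\forall\,\mathbf{w}\in\mathcal{K}_{Q},\label{outgoing}\\
\min_{\mathbf{g}\in\mathcal{G}_{Q}}\|\chi_{Q}G(I-\chi_{\hQ})\mathbf{w}-\mathbf{g}\|_{2}&\leq\gamma\|\mathbf{w}\|_{2}\quad\forall\,\mathbf{w}\in\mathbb{R}^{n}.\label{incoming}
\end{align}
For $Q=[0,1)^{d}$, we take $\mathcal{K}_{Q}=\mathbb{R}^{n}$.

We define spaces level by level. On level $0$, let $\mathcal{S}_{Q}=\mathcal{T}_{Q}=\mathbb{R}^{Q}$. For $Q$ of level $k\geq1$, let $\mathcal{S}_{Q}^{+}$ and $\mathcal{T}_{Q}^{+}$ be the sums of the corresponding spaces of its children. Put $\mathcal{W}_{Q}=\mathcal{S}_{Q}^{+}\cap\mathcal{K}_{Q}$, and let $\mathcal{S}_{Q}$ be the orthogonal complement of $\mathcal{W}_{Q}$ in $\mathcal{S}_{Q}^{+}$. Let $\mathcal{T}_{Q}$ be the orthogonal projection onto $\mathcal{T}_{Q}^{+}$ of the space
\begin{equation}\label{local-space}
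\mathcal{G}_{Q}+\sum_{Q'\subset\hQ\text{ of level }k}\chi_{Q}G\mathcal{S}_{Q'}.
\end{equation}
Then $\dim\mathcal{S}_{Q}\leq p(\delta)$ and $\dim\mathcal{T}_{Q}\leq(3^{d}+1)p(\delta)$.

Let $\mathcal{S}_{k}$, $\mathcal{T}_{k}$, and $\mathcal{W}_{k}$ be the sums of these spaces over the cubes of level $k$. The spaces $\mathcal{S}_{k}$ and $\mathcal{T}_{k}$ decrease with $k$. Since $\mathcal{S}_{k}=\mathcal{S}_{k+1}\oplus\mathcal{W}_{k+1}$ and $\mathcal{S}_{J}=\{0\}$, we have the orthogonal decomposition
\begin{equation}\label{wavelets}
\mathbb{R}^{n}=\mathcal{W}_{1}\oplus\cdots\oplus\mathcal{W}_{J}.
\end{equation}
Denote by $\Theta_{k}$, $\Pi_{k}$, and $\Pi_{Q}$ the orthogonal projectors onto $\mathcal{T}_{k}$, $\mathcal{W}_{k}$, and $\mathcal{W}_{Q}$.

Let $\mathbf{w}\in\mathcal{S}_{k}$, and let $Q$ have level $j$ with $1\leq j\leq k$. Since $\mathbf{w}\in\mathcal{S}_{j}$, \eqref{incoming} shows that $\chi_{Q}G\mathbf{w}$ lies within $\gamma\|\mathbf{w}\|_{2}$ of the space~\eqref{local-space} for $Q$. Projecting onto $\mathcal{T}_{Q}^{+}$ gives $\|\chi_{Q}(\Theta_{j-1}-\Theta_{j})G\mathbf{w}\|_{2}\leq\gamma\|\mathbf{w}\|_{2}$. These vectors are mutually orthogonal, and $\Theta_{0}=I$. Hence,
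\begin{equation}\label{T-approx}
\|(I-\Theta_{k})G\mathbf{w}\|_{2}\leq\gamma\sqrt{\mathfrak{n}}\,\|\mathbf{w}\|_{2}\quad\forall\,\mathbf{w}\in\mathcal{S}_{k}.
\end{equation}

For $0\leq k<J$, define
\begin{displaymath}
Z_{k}=\sum_{Q\text{ of level }k+1}Z_{Q},\qquad Z_{Q}=\chi_{\hQ}\Theta_{k}G\Pi_{Q}.
\end{displaymath}
The range of $Z_{k}$ lies in $\mathcal{T}_{k}$, because $\chi_{\hQ}$ commutes with $\Theta_{k}$. By~\eqref{outgoing} and~\eqref{T-approx},
\begin{displaymath}
\|(Z_{k}-G\Pi_{k+1})\mathbf{v}\|_{2}\leq\gamma(1+\sqrt{\mathfrak{n}})\sum_{Q}\|\Pi_{Q}\mathbf{v}\|_{2}\leq2\gamma\mathfrak{n}\|\mathbf{v}\|_{2}.
\end{displaymath}
Consequently,
\begin{equation}\label{AZ}
\|A^{T}Z_{k}-\Pi_{k+1}\|_{2}\leq\delta\kappa(A)h^{-d}=\frac{\eta}{4J}=:\beta.
\end{equation}

We now specify the cycle, with levels $0,\ldots,J-1$. Let $Y_{0}=I$. For $k\geq1$, let the columns of $Y_{k}$ consist of orthonormal bases of the spaces $\mathcal{T}_{Q}$ of level $k$, each column being located at the center of its cube. Set
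\begin{displaymath}
R_{k}=Y_{k+1}^{T}Y_{k},\quad N_{0}=A^{T}Z_{0}Z_{0}^{T},\quad N_{k}=Y_{k}^{T}Z_{k}Z_{k}^{T}Y_{k}\ \ (k\geq1),\quad N_{k}'=0,
\end{displaymath}
and use~\eqref{compatible}. Nestedness gives $Y_{k+1}=Y_{k}R_{k}^{T}$. Thus, for $k\geq1$,
\begin{displaymath}
P_{0}\cdots P_{k-1}=A^{T}Y_{k},\qquad R_{k-1}\cdots R_{0}=Y_{k}^{T},\qquad A_{k}=Y_{k}^{T}AA^{T}Y_{k}.
\end{displaymath}
Since $\Pi_{Q}\Pi_{Q'}=0$ for $Q\neq Q'$, we have $Z_{k}Z_{k}^{T}=\sum_{Q}Z_{Q}Z_{Q}^{T}$, and each term is supported in a cube of side $6h_{k}$. It follows that $A_{k}$, $N_{k}$, $R_{k}$, and $P_{k}$ have reach at most $(r_{0}+6)h_{k}$. The cycle is therefore $(q,\nu)$-local.

The relations $A_{k+1}=R_{k}A_{k}P_{k}$ give the usual product form
\begin{displaymath}
E=\big(I-A^{T}Z_{J-1}Z_{J-1}^{T}A\big)\cdots\big(I-A^{T}Z_{0}Z_{0}^{T}A\big).
\end{displaymath}
By~\eqref{AZ}, the factor with index $k$ differs from $I-\Pi_{k+1}$ by at most $2\beta+\beta^{2}$ in norm. By~\eqref{wavelets}, the product of the projectors $I-\Pi_{k+1}$ is zero. Hence,
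\begin{displaymath}
\|E\|_{2}\leq(1+\beta)^{2J}-1\leq\exp(\eta/2)-1\leq\eta.\qedhere
\end{displaymath}
\end{proof}

The two directions combine into a characterization. A quantity is called \textit{polylogarithmic} if it is at most $C\log^{C}(2/h)$ with $C$ independent of $h$.

\begin{corollary}\label{cor:equiv}
Consider a family of matrices as in Theorem~{\rm\ref{thm:exist}}, with $q_{0}$ and $r_{0}$ fixed and $\kappa(A)$ bounded by a fixed power of $h^{-1}$. The following statements are equivalent.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=0.9cm]
\item There are $(q,\nu)$-local cycles and SPD matrices $X$ with $\|E\|_{X}<1$ such that $q$, $\nu$, $\log\kappa(X)$, and $(1-\|E\|_{X})^{-1}$ are polylogarithmic.
\item There is $C$ such that $p(\delta)\leq C\log^{C}(2/(h\delta))$ for all $h$ and all $\delta\in(0,1)$.
\item There are $(q,\nu)$-local V-cycles satisfying~\eqref{compatible}, with polylogarithmic $q$ and bounded $\nu$, such that $\|E\|_{2}\leq1/2$.
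\end{enumerate}
\end{corollary}

\begin{proof}
The estimate~\eqref{rank-bound} gives (i)$\,\Rightarrow\,$(ii). Theorem~\ref{thm:exist} with $\eta=1/2$ gives (ii)$\,\Rightarrow\,$(iii). Taking $X=I$ gives (iii)$\,\Rightarrow\,$(i).
\end{proof}

\begin{remark}
Up to polylogarithmic factors, oblique corrections and non-Galerkin coarse matrices thus offer no advantage over compatible transfer operators. Theorem~\ref{thm:exist} is an existence result. Its construction uses $A^{-1}$, and its matrices $N_{k}$ may be singular.
\end{remark}

\section{A lower bound for convection-diffusion}\label{sec:cd}

Let $\Omega=(0,1)^{d}$, and fix a Lipschitz vector field $b\not\equiv0$ on $\overline{\Omega}$. The unknowns are located at the nodes of $\Omega\cap h\mathbb{Z}^{d}$, and grid functions vanish on $\partial\Omega$. We consider schemes of the form
\begin{equation}\label{scheme}
(A\mathbf{v})(x)=\sum_{e}a_{e}(x)\big(v(x)-v(x+he)\big)+\sigma(x)v(x),
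\end{equation}
where $e$ runs over the $2d$ signed coordinate vectors. We assume that, for some $\varepsilon\in[h,1]$ and all $x,y\in\overline{\Omega}$,
\begin{equation}\label{assume}
\begin{gathered}
0\leq a_{e}(x)\leq C_{0}\varepsilon h^{-2},\qquad|a_{e}(x)-a_{e}(y)|\leq C_{0}h^{-1}|x-y|,\\
h\big(a_{-e}(x)-a_{e}(x)\big)=b(x)\cdot e,\qquad0\leq\sigma(x)\leq C_{0}.
\end{gathered}
\end{equation}
For example, the upwind scheme for $-\varepsilon_{0}\Delta u+b\cdot\nabla u+\sigma u=f$ with $0\leq\varepsilon_{0}\leq1$ has
\begin{displaymath}
a_{e}=\varepsilon_{0}h^{-2}+h^{-1}\max\{-b\cdot e,0\},
\end{displaymath}
and it satisfies~\eqref{assume} with $\varepsilon=\max\{\varepsilon_{0},h\}$. In this section, $c$ and $C$ denote positive constants depending only on $d$, $b$, and $C_{0}$.

We first record a weighted energy identity. For $\psi\in C^{2}(\overline{\Omega})$, put
\begin{displaymath}
W=\diag\big(\exp(-\psi(x))\big),\qquad A_{\psi}=WAW^{-1},\qquad\tilde{a}_{e}=a_{e}\zeta_{e},
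\end{displaymath}
where $\zeta_{e}(x)=\exp(\psi(x+he)-\psi(x))$.

\begin{lemma}\label{lem:energy}
It holds that
\begin{equation}\label{energy}
\mathbf{v}^{T}A_{\psi}\mathbf{v}=\frac{1}{2}\sum_{x,e}\tilde{a}_{e}(x)\big(v(x)-v(x+he)\big)^{2}+\sum_{x}\sigma_{\psi}(x)v(x)^{2},
\end{equation}
where the first sum runs over the pairs of nodes $x,x+he\in\overline{\Omega}$, and
\begin{displaymath}
|\sigma_{\psi}-b\cdot\nabla\psi|\leq(d+1)C_{0}+C_{\psi}\varepsilon
\end{displaymath}
with $C_{\psi}$ independent of $h$ and $\varepsilon$.
\end{lemma}

\begin{proof}
The matrix $A_{\psi}$ has the form~\eqref{scheme} with coefficients $\tilde{a}_{e}$ and $\sigma+\sum_{e}(a_{e}-\tilde{a}_{e})$. Using $2s(s-t)=(s-t)^{2}+s^{2}-t^{2}$ and shifting the summation index, we obtain~\eqref{energy} with
\begin{align*}
\sigma_{\psi}(x)=\sigma(x)&+\frac{1}{2}\sum_{e}\big(a_{e}(x)-a_{e}(x-he)\big)\zeta_{e}(x-he)\\
&+\sum_{e}a_{e}(x)\Big(1-\frac{\zeta_{e}(x)+\zeta_{e}(x-he)}{2}\Big).
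\end{align*}
Both $\zeta_{e}(x)$ and $\zeta_{e}(x-he)$ equal $1+he\cdot\nabla\psi(x)+O(h^{2})$. By~\eqref{assume}, the second term has modulus at most $dC_{0}+O(h)$. Since $-h\sum_{e}a_{e}e=b$, the third term equals $b\cdot\nabla\psi+O(\varepsilon)$.
\end{proof}

The next lemma expresses the classical fact that the flow carries profiles of width $\sqrt{\varepsilon}$ over distances of order one.

\begin{lemma}\label{lem:beams}
There are a cube $Q$ of side at most one and a constant $\varepsilon_{\ast}>0$, depending only on $d$, $b$, and $C_{0}$, such that for $\varepsilon\leq\varepsilon_{\ast}$ there is a test pair for $Q$ with
\begin{displaymath}
p\geq c\,\varepsilon^{-(d-1)/2}\quad\text{and}\quad\Gamma\leq C.
\end{displaymath}
\end{lemma}

\begin{proof}
Take as the origin a point of $\Omega$ where $b\neq0$. Number the axes so that $|b_{1}(0)|=|b(0)|=:2\beta$, and write $x=(x_{1},x')$ and $b=(b_{1},b')$. In a neighborhood of the origin, $|b_{1}|\geq\beta$, and $g=b'/b_{1}$ is Lipschitz with $|g|\leq2$. Extend $g$ to $\mathbb{R}^{d}$ with the same bounds.

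Let $Q$ be centered at the origin with side $D$, where $D$ is so small that $[-2D,2D]^{d}$ lies in this neighborhood and in $\Omega$. We shall fix $D$ first and $\varepsilon_{\ast}$ afterward. The constants $c_{1}$ and $C_{1}$ below do not depend on $D$.

Apply Lemma~\ref{lem:energy} with $\psi=\pm x_{1}/D$, taking the sign of $b_{1}(0)$. For small $D$ and $\varepsilon_{\ast}$, we have $\sigma_{\psi}\geq\beta/(2D)$ on $\hQ$. The function $\psi$ varies by at most $3$ on $\hQ$. Hence, the principal submatrix $A_{\hQ}$ of $A$ on $\hQ$ is nonsingular, and
\begin{equation}\label{stability}
\|A_{\hQ}^{-1}\|_{2}\leq2\exp(3)D/\beta.
\end{equation}

Put $\omega=\sqrt{\varepsilon}$. For each of the $p$ points $y\in8\omega\mathbb{Z}^{d-1}$ with $|y|\leq D/8$, let $\xi_{y}$ solve
\begin{displaymath}
\xi_{y}'(t)=g(t,\xi_{y}(t)),\qquad\xi_{y}(0)=y.
\end{displaymath}
For small $D$, Gronwall's inequality shows that these curves stay at least $4\omega$ apart for $|t|\leq2D$. The tubes
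\begin{displaymath}
\big\{x:|x_{1}|\leq2D,\ |x'-\xi_{y}(x_{1})|<2\omega\big\}
\end{displaymath}
are therefore disjoint. Fix a smooth function $\phi:\mathbb{R}^{d-1}\to[0,1]$ that equals $1$ for $|z|\leq1/2$ and $0$ for $|z|\geq1$, and set
\begin{displaymath}
u_{y}(x)=\phi\big((x'-\xi_{y}(x_{1}))/\omega\big).
\end{displaymath}
Since $\xi_{y}'$ is bounded and Lipschitz, $\nabla u_{y}$ has Lipschitz constant $O(\varepsilon^{-1})$. On $\hQ$,
\begin{displaymath}
b\cdot\nabla u_{y}=\omega^{-1}b_{1}\,\nabla\phi\cdot\big(g(x)-g(x_{1},\xi_{y}(x_{1}))\big)=O(1).
\end{displaymath}

Let $\mathbf{u}_{y}$ agree with $u_{y}$ at the nodes of $[-2D,2D]^{d}$ and vanish elsewhere. By Taylor expansion and~\eqref{assume},
\begin{displaymath}
(A\mathbf{u}_{y})(x)=b\cdot\nabla u_{y}+O(\varepsilon h^{-2}\cdot h^{2}\varepsilon^{-1})+\sigma u_{y}=O(1)\quad(x\in\hQ).
\end{displaymath}
This value is zero unless $|x'-\xi_{y}(x_{1})|\leq\omega+2h$. As $h\leq\omega^{2}$, both $\mathbf{u}_{y}$ and $\chi_{\hQ}A\mathbf{u}_{y}$ are supported in the tube of $y$ when $\varepsilon_{\ast}$ is small.

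Put $n_{\ast}=D\omega^{d-1}h^{-d}$. Each tube contains $O(n_{\ast})$ nodes. The nodes with $|x_{1}|\leq D/8$ and $|x'-\xi_{y}(x_{1})|\leq\omega/2$ lie in $Q$ and satisfy $u_{y}=1$, and their number is at least a fixed multiple of $n_{\ast}$. Thus, the matrix $\widetilde{U}$ with columns $n_{\ast}^{-1/2}\mathbf{u}_{y}$ satisfies
\begin{displaymath}
\|\widetilde{U}\|_{2}\leq C_{1},\qquad\|\chi_{\hQ}A\widetilde{U}\|_{2}\leq C_{1},\qquad\|\chi_{Q}\widetilde{U}\mathbf{c}\|_{2}\geq c_{1}\|\mathbf{c}\|_{2}\quad\forall\,\mathbf{c}\in\mathbb{R}^{p}.
\end{displaymath}

Define $U=\widetilde{U}-A_{\hQ}^{-1}\chi_{\hQ}A\widetilde{U}$, where the correction is extended by zero outside $\hQ$. Then $\chi_{\hQ}AU=0$. By~\eqref{stability}, we can fix $D$ so small that $\|U-\widetilde{U}\|_{2}\leq c_{1}/2$. The matrix
\begin{displaymath}
V=\chi_{Q}U(U^{T}\chi_{Q}U)^{-1}
\end{displaymath}
is then supported in $Q$, with $V^{T}U=I_{p}$ and $\|V\|_{2}\leq2/c_{1}$. Since $D$ is now fixed, $p\geq c\,\omega^{-(d-1)}$.
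\end{proof}

\begin{theorem}\label{thm:lower}
Let $A$ be nonsingular and satisfy~\eqref{scheme}--\eqref{assume}, and consider any $(q,\nu)$-local cycle.

{\rm(a)} If~\eqref{power} holds, then $1-\rho\leq C(q\nu^{d})^{\frac{1}{d-1}}\log(2K)\sqrt{\varepsilon}$. In particular,
\begin{equation}\label{main-lower}
\|E\|_{X}\geq1-C(q\nu^{d})^{\frac{1}{d-1}}\log\big(2\kappa(X)\big)\sqrt{\varepsilon}
\end{equation}
for every SPD matrix $X$.

{\rm(b)} If $1\leq m\leq c\,q^{-1/d}\nu^{-1}\varepsilon^{-(d-1)/(2d)}$, then there is $\mathbf{e}^{(0)}\neq0$ such that every method satisfying~\eqref{krylov} has $\|\mathbf{e}^{(m)}\|_{2}\geq c\|\mathbf{e}^{(0)}\|_{2}$.
\end{theorem}

\begin{proof}
For $\varepsilon>\varepsilon_{\ast}$, a suitable choice of the constants makes~(a) trivial and~(b) vacuous. Otherwise, insert the test pair of Lemma~\ref{lem:beams} into Corollary~\ref{cor:size}. Since $D$ is fixed and $\Gamma$ is bounded, part~(a) of that corollary becomes
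\begin{displaymath}
\varepsilon^{-(d-1)/2}\leq Cq\nu^{d}\bigg(\frac{\log(2K)}{1-\rho}\bigg)^{d-1}.
\end{displaymath}
This is the first claim. If $\|E\|_{X}<1$, take $K=\sqrt{\kappa(X)}$ and let $\rho$ decrease to $\|E\|_{X}$ to obtain~\eqref{main-lower}. Finally, the hypothesis of Corollary~\ref{cor:size}(b) holds whenever $\varepsilon^{-(d-1)/2}>Cq(m\nu)^{d}$, which gives~(b).
\end{proof}

\begin{remark}
Suppose that $\|E^{m}\|_{2}\leq1/2$ and $\|E^{j}\|_{2}\leq K_{0}$ for $0\leq j<m$. Then~\eqref{power} holds with $K=2K_{0}$ and $\rho=2^{-1/m}$. For fixed $q$ and $\nu$, halving every error thus takes at least a constant multiple of $\varepsilon^{-1/2}/\log(4K_{0})$ cycles. For $\varepsilon=h$, the theorem also excludes uniform convergence of the F-cycle, and of V-cycles with polylogarithmic stencils and smoothing counts, in all polynomially conditioned norms.
\end{remark}

\begin{remark}
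Some dependence on the norm is unavoidable. For the upwind scheme with $\varepsilon_{0}=0$ and $b=(1,1)$, the matrix $A$ is triangular and the Jacobi iteration matrix is nilpotent. Its spectral radius is zero, although about $2/h$ steps are needed to remove a general error.
\end{remark}

\section{A V-cycle with the optimal exponent}\label{sec:opt}

In addition to~\eqref{assume}, we now assume that
\begin{equation}\label{assume2}
a_{e}+a_{-e}\geq c_{0}\varepsilon h^{-2}\quad\text{and}\quad b\cdot\nabla\psi_{0}>0\quad\text{on }\overline{\Omega}
\end{equation}
for some $c_{0}>0$ and $\psi_{0}\in C^{2}(\overline{\Omega})$. These conditions are what we mean by nondegenerate diffusion and nonrecirculating flow. The second holds, for instance, if one component of $b$ never vanishes. Constants may now depend also on $c_{0}$ and $\psi_{0}$.

Fix a multiple $\psi$ of $\psi_{0}$ with $b\cdot\nabla\psi\geq(d+1)C_{0}+2$. Let $H$ and $S$ be the symmetric and skew-symmetric parts of $A_{\psi}$, and let $\Delta_{h}$ be the SPD matrix of the standard $(2d+1)$-point discretization of $-\Delta$.

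\begin{lemma}\label{lem:HS}
For sufficiently small $\varepsilon$, it holds that
\begin{displaymath}
c(\varepsilon\Delta_{h}+I)\preceq H\preceq C(\varepsilon\Delta_{h}+I)\quad\text{and}\quad\|S\mathbf{v}\|_{2}\leq C\|\mathbf{v}\|_{\Delta_{h}}.
\end{displaymath}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:energy}, $1\leq\sigma_{\psi}\leq C$. In~\eqref{energy}, the edge between $x$ and $x+he$ has weight $(\tilde{a}_{e}(x)+\tilde{a}_{-e}(x+he))/2$. This is comparable to $\varepsilon h^{-2}$ by~\eqref{assume} and~\eqref{assume2}, because $\varepsilon h^{-2}\geq\varepsilon^{-1}$ is large. The first claim follows.

Next, $(S\mathbf{v})(x)=\sum_{e}s_{e}(x)v(x+he)$, where $s_{e}(x)=(\tilde{a}_{-e}(x+he)-\tilde{a}_{e}(x))/2$. By~\eqref{assume} and the expansion of $\zeta_{e}$, we have $s_{e}=O(h^{-1})$ and
\begin{displaymath}
\sum_{e}s_{e}(x)=\frac{1}{2}\sum_{e}\big(\tilde{a}_{e}(x-he)-\tilde{a}_{e}(x)\big)=O(1).
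\end{displaymath}
Hence, $(S\mathbf{v})(x)=\sum_{e}s_{e}(x)(v(x+he)-v(x))+O(1)v(x)$. The discrete Poincar\'e inequality gives the second claim.
\end{proof}

For $0\leq k<J$, let level $k$ be the grid $\Omega\cap h_{k}\mathbb{Z}^{d}$. Let $P_{k}$ be multilinear interpolation from level $k+1$ to level $k$, scaled by $2^{-d/2}$. Put $R_{k}=P_{k}^{T}$, $Y_{0}=I$, and $Y_{k}=P_{0}\cdots P_{k-1}$. We use three standard facts: stability of the nodal basis, the inverse inequality, and optimality of the BPX preconditioner~\cite{BPX1990,Xu1992,Oswald1994}. In the present scaling, they read
\begin{equation}\label{bpx}
\begin{gathered}
cI\preceq Y_{k}^{T}Y_{k}\preceq CI,\qquad Y_{k}^{T}\Delta_{h}Y_{k}\preceq Ch_{k}^{-2}I,\\
c\Delta_{h}^{-1}\preceq\sum_{k=0}^{J-1}h_{k}^{2}Y_{k}Y_{k}^{T}\preceq C\Delta_{h}^{-1}.
\end{gathered}
\end{equation}

As level matrices, we take the Galerkin matrices $A_{k}=Y_{k}^{T}SY_{k}$ of the skew-symmetric part. They have $3^{d}$-point stencils. Order each grid by the $2^{d}$ parity colors, and write $A_{k}=L_{k}-L_{k}^{T}$ with $L_{k}$ strictly lower triangular. For a parameter $\tau>0$, define
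\begin{displaymath}
\tau_{k}=\tau\min\{h_{k},h_{k}^{2}/\varepsilon\},\qquad N_{k}=(\tau_{k}^{-1}I+L_{k})^{-1},\qquad N_{k}'=(\tau_{k}^{-1}I-L_{k}^{T})^{-1}.
\end{displaymath}
With $B_{0}$ given by Algorithm~\ref{alg:V}, our cycle for $A$ is
\begin{equation}\label{opt-cycle}
B=\tfrac{1}{2}W^{-1}B_{0}W.
\end{equation}
Since $L_{k}^{2^{d}}=0$, the matrices $N_{k}$ and $N_{k}'$ have reach at most $2^{d}h_{k}$. The cycle is thus $(1,7\cdot2^{d})$-local and costs $O(n)$ arithmetic operations.

Triangular splittings of the skew-symmetric part were studied in~\cite{KCB2002,WB2004} and used as smoothers in~\cite{MA2009}. The proof below applies that idea to the multilevel generating system of Griebel~\cite{Griebel1994}.

\begin{theorem}\label{thm:upper}
Assume~\eqref{scheme}, \eqref{assume}, and~\eqref{assume2}. There are constants $\tau,\varepsilon_{\ast},c>0$ such that, for $h\leq\varepsilon\leq\varepsilon_{\ast}$, the cycle~\eqref{opt-cycle} satisfies
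\begin{displaymath}
\|E\|_{X}\leq1-c\sqrt{\varepsilon}
\end{displaymath}
for an SPD matrix $X$ with $\kappa(X)\leq h^{-2}$.
\end{theorem}

\begin{proof}
Let $\mathcal{Y}=(Y_{0},\ldots,Y_{J-1})$ and $\mathcal{D}=\diag(\tau_{0}^{-1}I,\ldots,\tau_{J-1}^{-1}I)$. Write $\mathcal{Y}^{T}S\mathcal{Y}=\mathcal{L}-\mathcal{L}^{T}$ with $\mathcal{L}$ strictly lower triangular, so that the diagonal blocks of $\mathcal{L}$ are the $L_{k}$.

The presmoothing steps of Algorithm~\ref{alg:V} compute the blocks of $\mathbf{w}=(\mathcal{D}+\mathcal{L})^{-1}\mathcal{Y}^{T}\mathbf{r}$ by forward substitution. The postsmoothing steps perform a backward substitution and change $\mathbf{w}$ into
\begin{displaymath}
\mathbf{w}+(\mathcal{D}-\mathcal{L}^{T})^{-1}\big(\mathcal{Y}^{T}\mathbf{r}-(\mathcal{L}-\mathcal{L}^{T})\mathbf{w}\big)=2(\mathcal{D}-\mathcal{L}^{T})^{-1}\mathcal{D}\mathbf{w}.
\end{displaymath}
The output $B_{0}\mathbf{r}$ is $\mathcal{Y}$ times this vector. Expanding $(\mathcal{D}+\mathcal{L})\mathcal{D}^{-1}(\mathcal{D}-\mathcal{L}^{T})$, we obtain
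\begin{equation}\label{B0}
\tfrac{1}{2}B_{0}=\mathcal{Y}(\mathcal{Z}+\mathcal{Y}^{T}S\mathcal{Y})^{-1}\mathcal{Y}^{T},\qquad\mathcal{Z}:=\mathcal{D}-\mathcal{L}\mathcal{D}^{-1}\mathcal{L}^{T}.
\end{equation}

By Lemma~\ref{lem:HS} and~\eqref{bpx}, $\|Y_{j}^{T}SY_{k}\|_{2}\leq C\|SY_{j}\|_{2}\leq Ch_{j}^{-1}$ for $j\geq k$. Since $L_{k}$ has a bounded number of entries in each row and column, also $\|L_{k}\|_{2}\leq Ch_{k}^{-1}$. As $\tau_{k}\leq\tau h_{k}$, the block $(j,k)$ of $\mathcal{D}^{-1/2}\mathcal{L}\mathcal{D}^{-1/2}$ has norm at most $C\tau2^{-(j-k)/2}$. For small $\tau$, this matrix therefore has norm at most $1/2$, and $\frac{3}{4}\mathcal{D}\preceq\mathcal{Z}\preceq\mathcal{D}$. Hence, $M:=(\mathcal{Y}\mathcal{Z}^{-1}\mathcal{Y}^{T})^{-1}$ is SPD, and
\begin{equation}\label{M-equiv}
\sum_{k}\tau_{k}Y_{k}Y_{k}^{T}\preceq M^{-1}\preceq\frac{4}{3}\sum_{k}\tau_{k}Y_{k}Y_{k}^{T}.
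\end{equation}

By~\eqref{B0}, the vector $\mathbf{v}=\frac{1}{2}B_{0}\mathbf{r}$ satisfies $\mathbf{v}=M^{-1}(\mathbf{r}-S\mathbf{v})$. Thus, $\frac{1}{2}B_{0}=(M+S)^{-1}$, and
\begin{displaymath}
WEW^{-1}=I-(M+S)^{-1}(H+S)=(I+M^{-1}S)^{-1}(I-M^{-1}H).
\end{displaymath}
The matrix $M^{-1}S$ is skew-adjoint in the $M$-inner product, so $\|(I+M^{-1}S)^{-1}\|_{M}\leq1$. With $X=WMW$, this gives
\begin{equation}\label{E-HM}
\|E\|_{X}\leq\|I-M^{-1}H\|_{M}.
\end{equation}

It remains to compare $H$ and $M$. From~\eqref{bpx}, \eqref{M-equiv}, and the definition of $\tau_{k}$,
\begin{displaymath}
M^{-1}\preceq C\tau(\varepsilon\Delta_{h})^{-1}\quad\text{and}\quad\tau h^{2}\varepsilon^{-1}I\preceq M^{-1}\preceq C\tau I.
\end{displaymath}
Lemma~\ref{lem:HS} then gives $H\preceq C\tau M$, and we fix $\tau$ so small that $H\preceq M$. Moreover, $\kappa(X)\leq C\varepsilon h^{-2}\leq h^{-2}$ for small $\varepsilon_{\ast}$.

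For the reverse comparison, recall that, for positive weights $t_{k}$,
\begin{equation}\label{min-dec}
\mathbf{v}^{T}\Big(\sum_{k}t_{k}Y_{k}Y_{k}^{T}\Big)^{-1}\mathbf{v}=\min\Big\{\sum_{k}t_{k}^{-1}\|\mathbf{v}_{k}\|_{2}^{2}:\mathbf{v}=\sum_{k}Y_{k}\mathbf{v}_{k}\Big\}.
\end{equation}
By~\eqref{bpx}, every $\mathbf{v}$ thus has a decomposition with $\sum_{k}h_{k}^{-2}\|\mathbf{v}_{k}\|_{2}^{2}\leq C\|\mathbf{v}\|_{\Delta_{h}}^{2}$. Choose the level $l$ with $\sqrt{\varepsilon}/2<h_{l}\leq\sqrt{\varepsilon}$. By nestedness, $\mathbf{v}-\sum_{k<l}Y_{k}\mathbf{v}_{k}=Y_{l}\bar{\mathbf{v}}$ for some $\bar{\mathbf{v}}$. The Cauchy--Schwarz inequality and~\eqref{bpx} give
\begin{displaymath}
\|\bar{\mathbf{v}}\|_{2}^{2}\leq C\big(\|\mathbf{v}\|_{2}^{2}+\varepsilon\|\mathbf{v}\|_{\Delta_{h}}^{2}\big).
\end{displaymath}
For $k\leq l$, we have $\tau_{k}\geq\tau h_{k}^{2}/\sqrt{\varepsilon}$. Using~\eqref{M-equiv}, \eqref{min-dec}, and Lemma~\ref{lem:HS}, we obtain
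\begin{displaymath}
\|\mathbf{v}\|_{M}^{2}\leq\frac{\sqrt{\varepsilon}}{\tau}\Big(\sum_{k<l}h_{k}^{-2}\|\mathbf{v}_{k}\|_{2}^{2}+h_{l}^{-2}\|\bar{\mathbf{v}}\|_{2}^{2}\Big)\leq\frac{C}{\sqrt{\varepsilon}}\|\mathbf{v}\|_{H}^{2}.
\end{displaymath}
Hence, $c\sqrt{\varepsilon}\,M\preceq H\preceq M$, and the theorem follows from~\eqref{E-HM}.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} determine the best convergence factor up to one logarithm.

\begin{corollary}\label{cor:sharp}
Assume~\eqref{scheme}, \eqref{assume}, and~\eqref{assume2}, and fix $q\geq1$, $\nu\geq7\cdot2^{d}$, and $s\geq2$. Let $\rho_{\ast}$ be the infimum of $\|E\|_{X}$ over all $(q,\nu)$-local cycles and all SPD matrices $X$ with $\kappa(X)\leq h^{-s}$. Then, for $h\leq\varepsilon\leq\varepsilon_{\ast}$,
\begin{displaymath}
c\sqrt{\varepsilon}\leq1-\rho_{\ast}\leq C\sqrt{\varepsilon}\,\log(1/h),
\end{displaymath}
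where $C$ depends also on $q$, $\nu$, and $s$.
\end{corollary}

\begin{remark}
The experiments in~\cite{XXF} concern the upwind scheme for $-\Delta u+au_{x}+au_{y}=f$ on the unit square. After division by $a$, this scheme satisfies~\eqref{assume} and~\eqref{assume2} with $b=(1,1)$ and $\varepsilon=\max\{1/a,h\}$. For $a\geq1/h$, the best local V-cycle therefore has $1-\|E\|_{X}$ of order $\sqrt{h}$, in the sense of Corollary~\ref{cor:sharp}. No choice of local transfer operators can carry the robustness observed there over to the fully coarsened V-cycle with Jacobi smoothing.
\end{remark}

\section{Conclusions}\label{sec:con}

We have shown that the far-field singular values of $A^{-1}$ limit the convergence of every local multigrid cycle. For polynomially conditioned matrices with bounded stencils, this is the only obstruction up to polylogarithmic factors, and compatible transfer operators suffice whenever it is absent. For the monotone convection-diffusion schemes considered here, the obstruction is present for every nonzero Lipschitz flow. Under~\eqref{assume2}, the best convergence factor of a local V-cycle in a polynomially conditioned norm differs from one by $\Pe^{-1/2}$, up to a logarithm. A robust method must therefore leave the local class, for example through slower coarsening, more work on coarse levels, or smoothers of long reach.

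We have not removed the logarithm in Corollary~\ref{cor:sharp}, shown that the Krylov exponent in Theorem~\ref{thm:lower}(b) is attained, or proved a matching upper bound for recirculating flows.

\end{document}
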